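# The Exact Approximability of Word-level Adversarial Textual Attack, with Linear-Query Attacks on Transformers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A word-level textual attack maximizes a black-box score over all ways of substituting the words of an $n$-word text. Existing guarantees for this problem depend on the score being close to submodular, and they lose a constant factor. We determine its approximability under arbitrary bounds on how words interact. Suppose that each position admits at most $k$ words and that every interaction among $j$ words has size at most $M_j/n^j$. We identify a number $H$, the value of a one-dimensional extremal problem, such that every additive error above $H$ is attainable with $O(n)$ queries, whereas every error below $H$ requires $e^{\Omega(n)}$ queries. The linear bound is tight. The threshold is zero exactly when $(M_j)$ satisfies the Denjoy–Carleman condition for quasi-analyticity. We deduce that transformers with fixed depth, bounded norms and analytic activations, such as GELU, can be attacked to within any fixed error of the global optimum with $O(n)$ score queries, whatever their width. With ReLU in place of GELU, exponentially many queries are necessary. For encoders, $n\cdot\mathrm{poly}(1/\varepsilon)$ non-adaptive queries, each changing $O(\log(1/\varepsilon))$ words, determine the score of every text in the search space to within $\varepsilon$.

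## I. Introduction

Text classifiers can often be made to change their predictions by replacing some input words with near-synonyms [2]–[4]. Such attacks are a standard test of robustness. The attacker first lists the admissible substitutes for each word. It then searches the resulting product space, guided only by the scores that the victim model returns. If the search has no guarantee, a failed attack says little: the model may be robust, or the search may have missed an adversarial example.

Liu, Lu, Chen and Tang [1] studied this search as a problem in its own right. They asked how hard it is and what can be guaranteed for it. They proposed a local search algorithm (LS) and bounded its performance through the submodularity index, which measures interactions between pairs of substitutions. They also observed that real objectives are almost never submodular, and they listed query efficiency on long texts as an open direction.

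Two questions remain. First, which properties of the objective decide how close a black-box attack can get to the optimum? Second, can an attack get arbitrarily close on a multi-layer architecture such as that of BERT [5]?

We answer both questions for long texts. We bound the interactions of every order $j$ by $M_j/n^j$, which is the scaling that arises when a model averages over positions. The sequence $M=(M_j)$ is arbitrary. No submodularity, monotonicity or input distribution is assumed. Our results are as follows.

1. **An exact threshold.** Let $H$ be the greatest value at $1-1/k$ of a function that vanishes to infinite order at $0$ and has its $j$-th derivative bounded by $M_j$. The query complexity of additive error $\varepsilon$ is exponential for $\varepsilon<H$. For $\varepsilon>H$ it is $\Theta(n)$, up to the error at which a random text suffices (Theorem 1). Hence efficient attacks of arbitrary accuracy exist exactly for quasi-analytic $M$ (Corollary 1).
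2. **Transformers.** Bounded transformers with analytic activations admit attacks of arbitrary accuracy with $O(n)$ queries, under any modification budget (Corollary 3). Bounded ReLU transformers do not (Proposition 1).
3. **Global information from local queries.** For analytic encoders, linearly many queries close to the original text reveal the score uniformly over the search space (Theorem 4). This gives a black-box robustness certificate.

The results are asymptotic in $n$ and their constants are large. We do not claim a practical attack.

Section II reviews earlier work. Section III presents the formulation, the algorithm and the threshold. Section IV treats transformers, and Section V concludes.

## II. Related Work

Most word-level attacks use greedy or population-based search and are evaluated empirically [2]–[4]. Lei *et al.* [6] proved that the objective is submodular for simplified convolutional and recurrent networks, which gives a ratio of $1-1/e$. Moon *et al.* [7] and Liu *et al.* [1] analyzed local search for other objectives using the submodularity index of [8]. Recent work gives optimal ratios for monotone objectives with diminishing returns when only feasible sets may be queried [9], or when only comparisons are available [10]. All these guarantees rest on some form of diminishing returns.

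Etesami *et al.* [11] attack arbitrary classifiers through concentration of measure. Their input is drawn from a product distribution, and their running time is polynomial in the inverse probability of the target set. We compete with the best text, even when good texts are exponentially rare.

The closest algorithmic work concerns dense optimization. Arora, Karger and Karpinski [12] gave additive approximation schemes for smooth polynomials of bounded degree, and query-efficient versions followed [13], [14]. In our terms this is the case in which $M_j=0$ for all large $j$.

We borrow several techniques. Guessing the optimum on a small sample comes from [12]. Constructing a distribution that passes the same tests as an unknown target comes from weak regularity and boosting [14], [15]. Our exponential lower bound uses the hidden-optimum method familiar from submodular maximization [16]. The extrapolation in Theorem 4 uses the logarithmic change of variable from Barvinok's interpolation method [17].

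Hahn [18] showed that one input symbol has influence $O(1/n)$ on a soft-attention transformer. Attention has also been studied as a Lipschitz map on measures [19], [20]. We extend that viewpoint to complex measures in order to control all orders of interaction. To our knowledge, the exact threshold, its connection with quasi-analyticity, and the resulting guarantees for transformers are new.

## III. Methods

Let $x=w_1\dots w_n$ be the original text and let $B_i$ be the set of substitutes for $w_i$. Put $\Sigma_i=B_i\cup\{w_i\}$, and assume $|\Sigma_i|\le k$ for a fixed $k\ge2$. The search space is $X=\prod_i\Sigma_i$. Its elements, called *texts*, correspond to the feasible sets of the partition matroid in [1]. A query at a text $z$ returns the score $f(z)$. Scores and arithmetic are exact unless stated otherwise.

### A. Problem Formulation

For texts $z,y$ and $J\subseteq[n]$, let $z[J\leftarrow y]$ be the text that agrees with $y$ on $J$ and with $z$ elsewhere. Similarly, $z[i\leftarrow a]$ has the word $a$ at position $i$. The *interaction* on $I\subseteq[n]$ is

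$$\Delta_If(z;y)=\sum_{J\subseteq I}(-1)^{|I\setminus J|}f(z[J\leftarrow y]).$$

It depends on $y$ only through $y_I$. For $i\in I$, exchanging $z_i$ and $y_i$ reverses its sign. In particular, it vanishes if $z_i=y_i$.

**Definition 1.** Let $M=(M_j)_{j\ge1}$ be a sequence of non-negative reals. A function $f:X\to\mathbb R$ has *profile* $M$ if $|\Delta_If(z;y)|\le M_{|I|}/n^{|I|}$ for all $z,y\in X$ and all non-empty $I$.

Thus $M_1/n$ bounds the effect of one word. The pairwise submodularity index, taken over feasible sets, is at least $-M_2/n^2$.

**Definition 2.** A function $\varphi\in C^\infty[0,s]$ is *admissible* for $M$ if $\varphi^{(j)}(0)=0$ for all $j\ge0$ and $|\varphi^{(j)}|\le M_j$ on $[0,s]$ for all $j\ge1$. The *hidden height* of $M$ is

$$H_M(s)=\sup\{\varphi(s):\varphi\text{ is admissible for }M\}.$$

Throughout, $s=1-1/k$.

Let $Q(n,\varepsilon)$ be the least number of queries with which a randomized algorithm can find, with probability at least $2/3$, a text $z$ with $f(z)\ge\max_Xf-\varepsilon$. The algorithm must work for every search space as above and every $f$ with profile $M$. In asymptotic notation, $M$, $k$ and $\varepsilon$ are fixed unless their dependence is displayed.

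### B. The Interaction Search Algorithm

Algorithm 1 maintains a product distribution $p=(p_1,\dots,p_n)$ on $X$. In each round it samples a text and a few substitutions. It measures how every one-word change interacts with those substitutions, and it reweights the words accordingly. For $j=1$, this is an evaluation of all one-word changes, as in a step of LS. We allow several objectives $f^1,\dots,f^m$ so that quality constraints can be included.

> **Algorithm 1: Interaction Search**
>
> **Input:** objectives $f^1,\dots,f^m$ with profiles $M^1,\dots,M^m$; parameters $D\le n$, $\eta\in(0,1]$ and $R$.
>
> Set $T=\lfloor8\eta^{-2}\ln k\rfloor+1$ and $\mathcal L=\varnothing$. Perform $R$ independent runs. Each run starts with every $p_i$ uniform on $\Sigma_i$ and consists of $T$ rounds of the following steps.
>
> 1. Draw $z\sim p$ and add it to $\mathcal L$.
> 2. Draw $l\in[m]$, $j\in[D]$, $\tau\in\{-1,1\}$ and $v\in X$ independently and uniformly. Draw a uniform set $I\subseteq[n]$ of size $j-1$.
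> 3. If $i\in I$ or $M^l_j=0$, set $g_i=0$. Otherwise, for each $a\in\Sigma_i$, set
> $$g_i(a)=\frac{\tau n^j}{M^l_j}\,\Delta_{I\cup\{i\}}f^l(z;v[i\leftarrow a]).$$
> 4. Multiply each $p_i(a)$ by $\exp(\eta g_i(a)/2)$ and renormalize $p_i$.
>
> **Output:** the list $\mathcal L$.

A round uses at most $2^Dkn$ queries, all at valid texts. For fixed parameters, the algorithm uses $O(n)$ queries and arithmetic operations, and $\mathcal L$ has constant size.

The purpose of the updates is to reach a distribution at which the first $D$ derivatives of the score in the direction of the optimum almost vanish. From such a distribution, the score can rise by little more than the hidden height.

### C. Approximation Bound

**Theorem 1.** *Let $M_1>0$ and $H=H_M(s)$. Then $H<M_1s$, and for every fixed $\varepsilon>0$ and all large $n$,*

$$Q(n,\varepsilon)=\begin{cases}e^{\Theta(n)}&\text{if }\varepsilon<H,\\ \Theta(n)&\text{if }H<\varepsilon<M_1s,\\ 0&\text{if }\varepsilon>M_1s.\end{cases}$$

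The upper bound in the middle case follows from a stronger statement.

**Theorem 2.** *Fix $k$, profiles $M^1,\dots,M^m$ and $\delta>0$. There are $D,\eta,R,n_0$ such that the following holds for all $n\ge n_0$, all objectives with these profiles, and every text $y$. With probability at least $2/3$, the list returned by Algorithm 1 contains a text $z$ with*

$$|f^l(z)-f^l(y)|\le H_{M^l}(s)+\delta\qquad\text{for all }l\in[m].$$

The proofs occupy the next two subsections. We first derive two consequences.

We use the Denjoy–Carleman theorem [21, Theorem 1.3.8] in the following form. Let all $M_j$ be positive and put $M_0=1$. Consider the smooth functions on a compact interval that satisfy $|\varphi^{(j)}|\le C^{j+1}M_j$ for some $C$ and all $j\ge0$. The zero function is the only one of them that vanishes to infinite order at some point if and only if

$$\sum_{j\ge1}\frac1{\inf_{i\ge j}M_i^{1/i}}=\infty.\tag{1}$$

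**Corollary 1.** *Let all $M_j$ be positive. If (1) holds, then $Q(n,\varepsilon)=O(n)$ for every $\varepsilon>0$. Otherwise $Q(n,\varepsilon)=e^{\Theta(n)}$ for all sufficiently small $\varepsilon>0$.*

*Proof.* If (1) holds, every admissible function is zero, so $H=0$.

Otherwise, take a non-zero $\varphi$ on $[0,s]$ as above, with $C\ge1$, that vanishes to infinite order somewhere. After reflecting the interval if necessary, there is such a point $a<s$ for which $\varphi$ is not identically zero on any $[a,a+t]$. Choose $s'\in(0,s]$ with $a+s'/C\le s$ and $\varphi(a+s'/C)\ne0$. Consider the function that is $0$ for $u\le s-s'$ and equals

$$\pm C^{-1}\varphi\big(a+(u-s+s')/C\big)$$

for $u\ge s-s'$. It is admissible, and for one choice of sign it is positive at $s$. Hence $H>0$. Both claims now follow from Theorem 1. ∎

For example, (1) holds for $M_j=C^jj!$ and for $M_j=(j\ln(j+1))^j$. It fails for $M_j=(j!)^{1+\alpha}$ whenever $\alpha>0$.

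**Corollary 2.** *Let $f$ have profile $M$ and fix $\delta>0$. For any budget $b$, one can find with probability at least $2/3$, using $O(n)$ queries and operations, a text with at most $b$ substitutions whose score is within $H_M(s)+\delta$ of the best such text.*

*Proof.* The fraction of substituted words has profile $(1,0,0,\dots)$, whose hidden height is $0$. Apply Theorem 2 to this function and $f$, with slack $\delta'=\delta/(1+M_1)$ and with $y$ the best text within the budget. The text obtained exceeds the budget by at most $\delta'n$ words. Restoring the excess words costs at most $M_1\delta'$. It therefore suffices to trim every text in $\mathcal L$ to the budget and return the best one. For $n<n_0$, use exhaustive search. ∎

These bounds also show what local search can and cannot achieve. By Lemma 1 below and Taylor's theorem, a local optimum of LS is within $M_2/2$ of the optimum. Conversely, suppose $M_1\ge M_2$. Smoothing the parabola $M_2u^2/2$ near $0$ shows that $H$ can be arbitrarily close to $M_2s^2/2$ when $M_3,M_4,\dots$ are large. So for large $k$, no efficient algorithm does substantially better than LS on the strength of pairwise bounds alone.

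With higher-order bounds, one can do much better than LS. Give every word two substitutes, and let $f=(u-1/4)^2$, where $u$ is the fraction of substituted words. LS stops at the original text with error $1/2$. Yet $f$ has profile $(3/2,2,0,\dots)$, for which $H=0$.

### D. Proof of Theorem 2

Write $F(p)=\mathbb E_{z\sim p}f(z)$. We identify a product distribution with its vector of marginals, and write $\mathbf 1_y$ for the point mass at $y$. For a fixed target $y$, define

$$\psi(t)=F\big((1-t)p+t\mathbf 1_y\big),\qquad d(p)=\frac1n\sum_i\big(1-p_i(y_i)\big).$$

Then $\psi$ is a polynomial with $\psi(0)=F(p)$ and $\psi(1)=f(y)$. The first lemma transfers the profile to $\psi$.

**Lemma 1.** *If $f$ has profile $M$, then $|\psi^{(j)}(t)|\le M_j\,d(p)^j$ for all $j\ge1$ and $t\in[0,1]$. Moreover,*

$$\psi^{(j)}(0)=j!\sum_{|I|=j}\mathbb E_{z\sim p}\,\Delta_If(z;y).\tag{2}$$

*Proof.* The function $F$ is linear in each marginal, and differentiating at position $i$ replaces that marginal by $\mathbf 1_{y_i}-p_i$. Hence

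$$\psi^{(j)}(t)=j!\sum_{|I|=j}\mathbb E\,\Delta_If(z;y),$$

where the words of $z$ are independent, with $z_i\sim p_i$ for $i\in I$ and $z_i\sim(1-t)p_i+t\mathbf 1_{y_i}$ otherwise. Setting $t=0$ gives (2). The interaction vanishes unless $z_i\ne y_i$ for all $i\in I$. Therefore

$$|\psi^{(j)}(t)|\le\frac{M_j}{n^j}\,j!\sum_{|I|=j}\prod_{i\in I}\big(1-p_i(y_i)\big)\le M_j\,d(p)^j.\qquad∎$$

The second lemma shows that it is enough for finitely many derivatives to be small.

**Lemma 2.** *For every $M$ and $\delta>0$ there are $D$ and $\eta\in(0,1]$ with the following property. Suppose that $\psi\in C^\infty[0,1]$ satisfies $|\psi^{(j)}|\le M_js^j$ for all $j\ge1$, and $|\psi^{(j)}(0)|\le\eta M_j$ for $1\le j\le D$. Then $|\psi(1)-\psi(0)|\le H_M(s)+\delta$.*

*Proof.* Otherwise, for each $r\ge1$ there is a counterexample $\psi_r$ with $D=r$ and $\eta=1/r$. Put $\varphi_r(u)=\pm(\psi_r(u/s)-\psi_r(0))$, choosing the sign so that $\varphi_r(s)>H_M(s)+\delta$. Then $|\varphi_r^{(j)}|\le M_j$ on $[0,s]$ for $j\ge1$, and $\varphi_r^{(j)}(0)\to0$ for each $j\ge0$.

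By the Arzelà–Ascoli theorem and a diagonal argument, a subsequence converges uniformly together with each of its derivatives. The limit is admissible and has value at least $H_M(s)+\delta$ at $s$. This is a contradiction. ∎

Choose $D$ and $\eta$ so that Lemma 2 holds with slack $\delta/2$ for each of $M^1,\dots,M^m$. Let $\psi_l$ be the polynomial associated with $f^l$. Call $p$ *flat* if $|\psi_l^{(j)}(0)|\le\eta M_j^l$ for all $l\in[m]$ and $j\in[D]$. Define the potential

$$\Phi(p)=\frac1n\sum_i\ln\frac1{p_i(y_i)}\ \ge0.$$

**Lemma 3.** *If $p$ is not flat at the start of a round, then the round decreases $\Phi$ by at least $\eta^2/8$ with probability at least $\theta=\eta/(8mDk^{D-1})$.*

*Proof.* Definition 1 gives $|g_i(a)|\le1$. Let

$$c=\frac1n\sum_i\Big(g_i(y_i)-\mathbb E_{a\sim p_i}g_i(a)\Big)\in[-2,2].$$

Hoeffding's lemma gives $\ln\mathbb E_{a\sim p_i}e^{\eta g_i(a)/2}\le\frac\eta2\mathbb E_{a\sim p_i}g_i(a)+\frac{\eta^2}8$. So the change in $\Phi$ is at most $-\eta c/2+\eta^2/8$. It suffices to show that $\Pr[c\ge\eta/2]\ge\theta$.

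Fix $l,j,\tau$ with $\tau\psi_l^{(j)}(0)>\eta M^l_j$. Lemma 1 implies $M_j^l>0$. The algorithm draws this triple with probability $1/(2mD)$. Condition on this event, and let $c^*(I,z)$ be the value that $c$ takes when $v_I=y_I$.

For $i\notin I$ we have

$$\mathbb E_{z\sim p}\,\mathbb E_{a\sim p_i}\,\Delta_{I\cup\{i\}}f^l(z;y[i\leftarrow a])=0,$$

because exchanging the independent and identically distributed words $z_i$ and $a$ reverses the sign. Each set of size $j$ arises as $I\cup\{i\}$ in $j$ ways. Hence (2) gives

$$\mathbb E_{I,z}\,c^*=\frac{n^{j-1}}{(j-1)!\binom n{j-1}}\cdot\frac{\tau\psi_l^{(j)}(0)}{M^l_j}>\eta.$$

Since $c^*\le2$, it follows that $\Pr[c^*\ge\eta/2]\ge\eta/4$. Finally, given $I$ and $z$, the event $v_I=y_I$ has probability at least $k^{-(D-1)}$. Multiplying the three probabilities proves the lemma. ∎

*Proof of Theorem 2.* Consider one run. Call a round *good* if it decreases $\Phi$ by at least $\eta^2/8$. Initially $\Phi\le\ln k$, so the $T$ rounds cannot all be good. By Lemma 3, if the first $T-1$ rounds are good, then $p$ must be flat at the start of round $T$. Applying Lemma 3 round by round, we conclude that with probability at least $\theta^T$ the run starts some round at a flat $p$, all earlier rounds having been good.

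Consider the first such round. We have $\Phi(p)\le\ln k$, so the inequality of arithmetic and geometric means gives

$$\frac1n\sum_ip_i(y_i)\ge e^{-\Phi(p)}\ge\frac1k.$$

Thus $d(p)\le s$. Lemmas 1 and 2 now yield

$$\big|\mathbb E_{z\sim p}f^l(z)-f^l(y)\big|\le H_{M^l}(s)+\delta/2\qquad\text{for all }l.$$

This round adds a fresh sample $z\sim p$ to $\mathcal L$. One word changes $f^l$ by at most $M_1^l/n$. By McDiarmid's inequality, $f^l(z)$ is within $\delta/2$ of its mean except with probability $e^{-\Omega(n)}$. For $n\ge n_0$, this holds for all $l$ with probability at least $1/2$.

Each run therefore succeeds with probability at least $\theta^T/2$, a constant independent of $n$. Taking $R=\lceil4\theta^{-T}\rceil$ makes the overall failure probability at most $e^{-2}<1/3$. ∎

### E. Proof of Theorem 1

For the lower bounds, let $|\Sigma_i|=k$ for all $i$. Write $\operatorname{ov}(z,y)$ for the fraction of positions at which $z$ and $y$ agree. For fixed $z$ and uniform $y$, Hoeffding's inequality gives

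$$\Pr[\operatorname{ov}(z,y)>1/k+\delta]\le e^{-2\delta^2n}.\tag{3}$$

**Lemma 4.** *If $|\varphi^{(j)}|\le M_j$ on $[0,1]$ for all $j\ge1$, then $z\mapsto\varphi(\operatorname{ov}(z,y))$ has profile $M$.*

*Proof.* Replacing $z_i$ by $v_i$ changes the overlap by some $e_i\in\{0,\pm1/n\}$. For $|I|=j$, the interaction equals

$$\prod_{i\in I}e_i\int_{[0,1]^I}\varphi^{(j)}\Big(\operatorname{ov}(z,y)+\sum_{i\in I}t_ie_i\Big)\,dt.$$

The argument of $\varphi^{(j)}$ is a convex combination of overlaps, so it lies in $[0,1]$. ∎

**Lemma 5.** *Let $Y\subseteq X$ be a random set with $\Pr[z\in Y]\le\beta$ for every $z$. Suppose that the oracle answers $0$ outside $Y$. Then an algorithm with $q$ queries outputs a text in $Y$ with probability at most $(q+1)\beta$.*

*Proof.* Fix the algorithm's coins and answer every query with $0$. This determines $q$ queries and one output, none depending on $Y$. If all of them avoid $Y$, the real execution is identical. A union bound finishes the proof. ∎

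The next lemma gives the linear lower bound. Since an exact real answer can carry arbitrarily many bits, we bound a volume instead of counting transcripts.

**Lemma 6.** *If $\varepsilon<M_1s$, then error $\varepsilon$ requires $\Omega(n)$ queries, even for objectives with profile $(M_1,0,0,\dots)$.*

*Proof.* Choose $\delta>0$ with $M_1(s-\delta)>\varepsilon$. Next choose $K$ with $\Pr[|N(0,1)|\le K]^k\ge e^{-\delta^2}$. Then choose $a>0$ so large that

$$M_1\,\frac{a(s-\delta)-2K}{a+2K}>\varepsilon.\tag{4}$$

Let $y$ be uniform in $X$, and let $G$ be an independent standard Gaussian vector in $\mathbb R^{nk}$. Put

$$W=a\mathbf 1_y+G,\qquad f(z)=\frac{M_1\langle W,\mathbf 1_z\rangle}{n(a+2K)}.$$

The event $E=\{\|G\|_\infty\le K\}$ has probability at least $e^{-\delta^2n}$. On $E$, the function $f$ has the required profile, and $\|W\|_2^2\le Cn$ with $C=k(a+K)^2$. By (4), on $E$ a successful output must have overlap greater than $1/k+\delta$ with $y$.

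Fix the coins of an algorithm with $q=\lceil\gamma n\rceil$ queries, where $0<\gamma<1$. Its queries are linear measurements of $W$. We may discard dependent measurements, pad their number to $q$, and apply Gram–Schmidt. The algorithm then observes $r_t=\langle u_t,W\rangle$ for orthonormal vectors $u_1,\dots,u_q$, where $u_t$ depends only on $r_1,\dots,r_{t-1}$. Its output is a function of $r=(r_1,\dots,r_q)$.

Given $y$ and the earlier answers, and without conditioning on $E$, the answer $r_t$ is Gaussian with variance $1$. So the density of $r$ given $y$ is at most $(2\pi)^{-q/2}$. On $E$, the vector $r$ lies in a ball of radius $\sqrt{Cn}$, whose volume is at most $(2\pi eCn/q)^{q/2}$. Integrating over this ball and applying (3) for each fixed $r$, we obtain

$$\Pr[\text{success and }E]\le(eCn/q)^{q/2}\,e^{-2\delta^2n}.$$

Hence $\Pr[\text{success}\mid E]\le(eC/\gamma)^{q/2}e^{-\delta^2n}$. This tends to $0$ if $\gamma$ is small enough that $\frac\gamma2\ln(eC/\gamma)<\delta^2$. Averaging over the coins proves the lemma. ∎

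*Proof of Theorem 1.* Every admissible $\varphi$ satisfies $\varphi'(u)\le\min\{M_1,M_2u\}$. Integrating gives $H<M_1s$.

*Case $\varepsilon>M_1s$.* Output a uniform text. For uniform $p$ we have $d(p)\le s$, so Lemma 1 gives $F(p)\ge\max f-M_1s$. McDiarmid's inequality shows that the output succeeds with probability tending to $1$.

*Case $H<\varepsilon<M_1s$.* Apply Theorem 2 with $m=1$, $\delta=\varepsilon-H$ and $y$ optimal, and return the best text in $\mathcal L$. Lemma 6 gives the matching lower bound.

*Case $\varepsilon<H$.* Exhaustive search uses at most $k^n$ queries. For the lower bound, take an admissible $\varphi$ and $\delta\in(0,s)$ with $\varphi(s-\delta)>\varepsilon$. Extend $\varphi$ by zero to the negative reals; the extension is smooth. For uniform $y$, let

$$f(z)=\varphi\big(\operatorname{ov}(z,y)-1/k-\delta\big).$$

By Lemma 4, $f$ has profile $M$. We have $f(y)>\varepsilon$, while $f$ vanishes outside $Y=\{z:\operatorname{ov}(z,y)>1/k+\delta\}$. A successful output must therefore lie in $Y$. By (3) and Lemma 5, the success probability with $q$ queries is at most $(q+1)e^{-2\delta^2n}$. ∎

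## IV. Attacking Transformers

### A. Victim Models

A *token* is a pair $(i,a)$ with $a\in\Sigma_i$, or a fixed readout token at position $n+1$. Each token $u$ has an initial state $h_u$, which may depend arbitrarily on its word and position. The model applies $L$ sublayers, each of one of the following kinds.

1. **Attention.** For each head, add to $h_u$ the vector
$$\frac{\sum_ve^{\alpha_{uv}}Wh_v}{\sum_ve^{\alpha_{uv}}},\qquad\alpha_{uv}=h_u^\top C_{uv}h_v+b_{uv}.$$
The parameters $C_{uv}$ and $b_{uv}$ may depend on the two positions. In an *encoder*, $v$ ranges over all tokens of the input, including the readout token. In a *decoder*, it ranges over those at positions no later than that of $u$.
2. **Feed-forward.** Replace each state $h$ by $W_0h+W_2\,\sigma(W_1h+b_1)+b_2$. We also allow the gated form, in which $\sigma(W_1h+b_1)$ is multiplied coordinatewise by $W_3h+b_3$.
3. **Normalization.** Replace each state $h$ by $WPh/\sqrt{c+(Ph)^\top Ph}+b$, where $P$ is an orthogonal projection and $c>0$.

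The logits are an affine function of the final readout state. The score $f$ is a logit, a softmax probability, or one minus such a probability.

The model is *$(L,\Gamma)$-bounded*, for $\Gamma\ge1$, if the following conditions hold:

- Each sublayer has at most $\Gamma$ heads.
- Every matrix has operator norm at most $\Gamma$.
- Every initial state and bias has Euclidean norm at most $\Gamma$.
- Every normalization has $c\ge1/\Gamma$.

The model is *analytic* if its activations come from a fixed finite set of real-analytic functions on $\mathbb R$ that vanish at $0$. GELU, SiLU and tanh are examples. The width, vocabulary and weights may vary with $n$, and the attacker does not know the weights.

### B. Results and Analysis

**Theorem 3.** *The score of an $(L,\Gamma)$-bounded analytic encoder has profile $M_j=A\Lambda^jj!$, where $A,\Lambda\ge1$ depend only on $L$, $\Gamma$ and the activations.*

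This profile satisfies (1), so its hidden height is zero. Corollary 2 then gives the next statement for encoders. Appendix A proves it for decoders.

**Corollary 3.** *Fix $L,\Gamma,k$, the activations and $\varepsilon>0$. There is an attack with the following guarantee for every $(L,\Gamma)$-bounded analytic encoder or decoder, every input and every budget $b$. It uses $O(n)$ queries and operations. With probability at least $2/3$, it returns a text with at most $b$ substitutions whose score is within $\varepsilon$ of the best such text.*

For small $\varepsilon$ the order $n$ is optimal, because the objectives of Lemma 6 are computed by one sublayer of uniform attention.

For encoders we can recover the whole objective while staying close to the original text.

**Theorem 4.** *Fix $k$ and $A,\Lambda\ge1$. Let $f$ have profile $M_j=A\Lambda^jj!$, let $0<\varepsilon\le1/2$, and put*

$$D=\big\lceil4e^{4\Lambda}\ln(12A\Lambda e^{4\Lambda}/\varepsilon)\big\rceil.\tag{5}$$

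*There is an algorithm that makes $n\,\varepsilon^{-O(1)}$ non-adaptive queries, each differing from $x$ in at most $D$ words, and returns a function $\hat f$ such that*

$$\Pr\Big[\max_{y\in X}|\hat f(y)-f(y)|\le\varepsilon\Big]\ge1-2^{-n}.$$

*This remains true if every answer has an arbitrary error of size at most $\varepsilon/(24n^D)$.*

Suppose that $\hat f$ stays more than $\varepsilon$ below the decision threshold on some set of texts. Then, except with probability $2^{-n}$, that set contains no adversarial example. The set may be defined by any constraint, although checking the condition may be computationally expensive.

Appendix B shows that the radius $O(\log(1/\varepsilon))$ and the precision of $O(\log(1/\varepsilon)\log n)$ bits are both of optimal order for this profile.

These guarantees fail if the activation is ReLU.

**Proposition 1.** *For $(2,1)$-bounded ReLU transformers of width one and $n\ge19$, attaining error less than $1/5$ with probability $2/3$ requires at least $\frac23e^{n/8}-1$ queries.*

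*Proof.* Let $|\Sigma_i|=k$ and choose $y$ uniformly. Give the token $(i,a)$ initial state $1$ if $a=y_i$, and give all other tokens state $0$. Uniform attention followed by one ReLU unit computes the logit

$$f(z)=\max\Big\{0,\ \tfrac n{n+1}\operatorname{ov}(z,y)-\tfrac34\Big\}.$$

Then $f(y)\ge1/5$, and $f(z)=0$ unless $\operatorname{ov}(z,y)>3/4$. By (3), this event has probability at most $e^{-n/8}$ for each $z$. Apply Lemma 5. ∎

### C. Proof of Theorem 3

We extend the model to complex weights on the tokens and apply Cauchy's estimate.

Let $U$ be the set of all tokens. For a text $z$, let $\mu(z)\in\mathbb R^U$ give weight $1/(n+1)$ to each token of $z$ and to the readout token. Let $\mathcal P$ be the convex hull of these vectors. Keep a state for every $u\in U$, and replace each attention head by

$$\frac{\sum_{v\in U}\mu_ve^{\alpha_{uv}}Wh_v}{\sum_{v\in U}\mu_ve^{\alpha_{uv}}}.\tag{6}$$

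The score becomes a function $G(\mu)$. Tokens of weight zero affect no other token, so $G(\mu(z))=f(z)$.

Give complex pairs $(\mu,h)$ the norm $\max\{\|\mu\|_1,\max_u\|h_u\|_2\}$. Let $S_r$ be the set of real pairs with $\mu\in\mathcal P$ and all $\|h_u\|_2\le r$. Call a map *tame* if, for each $r\ge1$, there are $\rho\in(0,1]$ and $K\ge1$ such that:

- the map is holomorphic, with norm at most $K$, on the open $\rho$-neighborhood of $S_r$;
- it sends $S_r$ into $S_K$, or into $\mathbb R$ if it is scalar-valued;
- $\rho$ and $K$ depend only on $r$, $L$, $\Gamma$ and the activations.

If $\Psi$ is tame, $\xi\in S_r$ and $\|\zeta-\xi\|<\rho$, the Schwarz lemma on the complex line through $\xi$ and $\zeta$ gives

$$\|\Psi(\zeta)-\Psi(\xi)\|\le2K\|\zeta-\xi\|/\rho.$$

Consequently, a composition of tame maps is tame. We check each component at a point within $\rho$ of $S_r$. Transposes are taken without complex conjugation.

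*Attention.* We have $|\alpha_{uv}|\le\bar\alpha:=\Gamma(r+1)^2+\Gamma$. Moreover, $\alpha_{uv}$ differs from its value at the nearby real point by at most $2\Gamma(r+1)\rho$. At the real point, the denominator of (6) is at least $e^{-\bar\alpha}$. It changes by at most $e^{\bar\alpha}(1+2\Gamma(r+1))\rho$, so its modulus is at least $e^{-\bar\alpha}/2$ for small $\rho$. The numerator has norm at most $2e^{\bar\alpha}\Gamma(r+1)$.

*Feed-forward.* The activation extends holomorphically, with bounded derivative, to a convex neighborhood of $[-\Gamma(r+1),\Gamma(r+1)]$. Since $\sigma(0)=0$, it satisfies $|\sigma(\zeta)|\le K'|\zeta|$ there for some $K'$. For small $\rho$, every coordinate of $W_1h+b_1$ lies in this neighborhood. Thus $\|\sigma(W_1h+b_1)\|_2\le K'\|W_1h+b_1\|_2$, whatever the width. For the gated form, the Euclidean norm of a coordinatewise product is at most the product of the norms.

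*Normalization.* The real part of $c+(Ph)^\top Ph$ is at least $1/\Gamma-\rho^2$, which is at least $1/(2\Gamma)$ for small $\rho$. The principal square root is therefore holomorphic and bounded away from zero.

*Output.* The logits $\ell_i$ are bounded. For small $\rho$ their imaginary parts have modulus at most $\pi/3$, so $|\sum_ie^{\ell_i}|\ge\frac12\sum_i|e^{\ell_i}|$. Each softmax probability is then holomorphic with modulus at most $2$.

It follows that $G$ is holomorphic and bounded by some $K\ge1$ on the $\ell_1$-neighborhood of $\mathcal P$ of some radius $\rho\le1$. Both constants depend only on $L$, $\Gamma$ and the activations.

Now fix $z$, $y$ and $I$ with $|I|=j$. Put $e_i=\mu(z[i\leftarrow y_i])-\mu(z)$, so that $\|e_i\|_1<2/n$. Then

$$\Delta_If(z;y)=\int_{[0,1]^I}\Big(\prod_{i\in I}\frac{\partial}{\partial t_i}\Big)G\Big(\mu(z)+\sum_{i\in I}t_ie_i\Big)\,dt.$$

The argument of $G$ lies in $\mathcal P$. It stays within distance $\rho$ of $\mathcal P$ when each $t_i$ moves in a complex disc of radius $\rho n/(2j)$. Cauchy's estimate and the inequality $j^j\le e^jj!$ give

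$$|\Delta_If(z;y)|\le K\Big(\frac{2j}{\rho n}\Big)^j\le\frac{K(2e/\rho)^jj!}{n^j}.$$

Take $A=K$ and $\Lambda=2e/\rho$. ∎

### D. Proof of Theorem 4

A low-order truncation of the Taylor series of $\psi$ need not be accurate at $1$. The following lemma shows that it becomes accurate once its terms are damped.

**Lemma 7.** *Let $D$ be given by (5). There are $c_1,\dots,c_D\in[0,1]$, depending only on $\Lambda$ and $D$, with the following property. Every polynomial $\psi$ with $|\psi^{(j)}|\le A\Lambda^jj!$ on $[0,1]$ for all $j\ge1$ satisfies*

$$\Big|\psi(1)-\psi(0)-\sum_{j=1}^Dc_j\frac{\psi^{(j)}(0)}{j!}\Big|\le\frac\varepsilon3.$$

*Proof.* Let $\zeta\in\mathbb C$ be within $1/(2\Lambda)$ of some $t\in[0,1]$. Expanding at $t$ gives $|\psi(\zeta)-\psi(t)|\le A$. Hence $|\psi(\zeta)-\psi(0)|\le2A\Lambda$.

Define

$$\omega(u)=-\frac{\ln\big(1-(1-e^{-4\Lambda})u\big)}{4\Lambda},\qquad\varrho=\frac{1-e^{-1-4\Lambda}}{1-e^{-4\Lambda}}\ge1+\frac{e^{-4\Lambda}}2.$$

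Then $\omega(0)=0$, $\omega(1)=1$, and the Taylor coefficients of $\omega$ are non-negative. For $|u|\le\varrho$,

$$-\frac{\ln2}{4\Lambda}\le\operatorname{Re}\omega(u)\le1+\frac1{4\Lambda},\qquad|\operatorname{Im}\omega(u)|\le\frac{\pi}{8\Lambda}.$$

So $\omega(u)$ is within $1/(2\Lambda)$ of $[0,1]$. Write $\psi(\omega(u))-\psi(0)=\sum_{i\ge1}b_iu^i$. Cauchy's estimate gives $|b_i|\le2A\Lambda\varrho^{-i}$. Since $\ln\varrho\ge e^{-4\Lambda}/4$,

$$\Big|\psi(1)-\psi(0)-\sum_{i\le D}b_i\Big|\le4A\Lambda e^{4\Lambda}\varrho^{-D}\le\frac\varepsilon3.$$

Finally, $\sum_{i\le D}b_i=\sum_{j\le D}c_j\psi^{(j)}(0)/j!$, where $c_j$ is the sum of the coefficients of $\omega^j$ up to degree $D$. We have $0\le c_j\le\omega(1)^j=1$. ∎

*Proof of Theorem 4.* Put $a_j(y)=\sum_{|I|=j}\Delta_If(x;y)$. Lemma 1 with $p=\mathbf 1_x$ and Lemma 7 show that, for every $y$,

$$\Big|f(y)-f(x)-\sum_{j\le D}c_ja_j(y)\Big|\le\varepsilon/3.\tag{7}$$

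For each $j\le\min\{D,n\}$, draw

$$N=\big\lceil18D^2A^2\Lambda^{2D}\varepsilon^{-2}\ln\big(2D(2k)^n\big)\big\rceil$$

independent uniform sets $I$ of size $j$. For each set drawn, query all texts that agree with $x$ outside it. This takes at most $DNk^D=n\,\varepsilon^{-O(1)}$ queries, and it reveals $\Delta_If(x;y)$ for every sampled $I$ and every $y$.

Let $\hat a_j(y)$ be the sample mean of $\binom nj\Delta_If(x;y)$, with $\hat a_j=0$ for $j>n$. Set

$$\hat f(y)=f(x)+\sum_{j\le D}c_j\hat a_j(y).$$

Each sampled term has mean $a_j(y)$ and modulus at most $A\Lambda^D$. By Hoeffding's inequality,

$$\Pr\Big[|\hat a_j(y)-a_j(y)|>\frac\varepsilon{3D}\Big]\le\frac1{D(2k)^n}.$$

A union bound over $j$ and $y$ shows that, with probability at least $1-2^{-n}$, sampling contributes error at most $\varepsilon/3$ at every $y$.

Errors of size $\xi$ in the answers change $\hat f$ by at most $\xi\sum_{j=0}^D\binom nj2^j\le8n^D\xi$. This is at most $\varepsilon/3$ for $\xi\le\varepsilon/(24n^D)$. Adding these two errors to (7) proves the theorem. ∎

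## V. Conclusion and Discussion

For every interaction profile, the best error that an efficient black-box attack can guarantee is the hidden height $H_M(1-1/k)$, and linearly many queries suffice to approach it. The threshold vanishes precisely in the quasi-analytic case. For bounded transformers, this gives an exponential separation between analytic activations and ReLU.

The results have three limitations. First, they concern long texts at fixed depth and norms. The constants in our proof can grow as an iterated exponential in the depth, so they give no useful numerical bound for deployed models. Second, the attacks need precise scores. Appendix B shows that this is inherent for the analytic profile, so rounding the scores can remove the guarantee. Third, Theorem 3 does not cover max-pooling, recurrent layers or narrow attention windows, where neighboring words can interact much more strongly than $1/n^2$.

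Natural next questions are the true dependence on depth, and the corresponding threshold for models that combine strong local interactions with weak global ones.

## Appendix A: Proof of Corollary 3 for Decoders

Fix $\delta\in(0,1/2)$, assume $n\ge1/\delta$, and put $\nu=\lceil\delta n\rceil$. We freeze the first $\nu$ words at their original values. We show that the restricted objective has an analytic profile and that freezing costs little.

*The restricted objective.* On real inputs every attention head is a weighted average, so all states are bounded in terms of $L$, $\Gamma$ and the activations. The states at the frozen positions do not depend on the remaining words. We may therefore replace their updates by bounded constant maps.

Every other token attends to tokens of total weight at least $(\nu+1)/(n+1)\ge\delta$. The denominator of (6), restricted to those tokens, is thus at least $\delta e^{-\bar\alpha}$ at real points. The rest of the proof of Theorem 3 is unchanged. It gives the profile $A\Lambda^jj!$, with constants that now also depend on $\delta$.

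*The cost of freezing.* Compare two texts that differ only in the first $\nu$ positions. Let $\Delta_t$ be the distance between their states at position $t$. Initially $\Delta_t\le2\Gamma\sqrt{\nu/t}$.

Feed-forward and normalization sublayers are Lipschitz on bounded real sets, with constants independent of the width. For attention at position $t$, divide the numerator and the denominator by $t$. Both become averages of bounded Lipschitz functions of $(h_t,h_v)$, and the denominator is bounded below by a positive constant. Hence the new distance is at most

$$C\Big(\Delta_t+\frac1t\sum_{v\le t}\Delta_v\Big)$$

for a constant $C$. Since $\frac1t\sum_{v\le t}\sqrt{\nu/v}\le2\sqrt{\nu/t}$, induction over the sublayers gives $\Delta_t=O(\sqrt{\nu/t})$. Taking $t=n+1$, the two scores differ by at most $C'\sqrt\delta$, where $C'$ depends only on $L$, $\Gamma$ and the activations.

Restoring the first $\nu$ words of an optimal text thus loses at most $C'\sqrt\delta$, and it does not increase the number of substitutions. Choose $\delta$ with $C'\sqrt\delta\le\varepsilon/2$, and apply Corollary 2 to the restricted objective with slack $\varepsilon/2$. For $n<1/\delta$, use exhaustive search. ∎

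## Appendix B: Lower Bounds on Query Radius and Precision

**Proposition 2.** *Consider the profile $M_j=A\Lambda^jj!$ with $A,\Lambda\ge1$. Let $|\Sigma_i|=k$ for all $i$, let $r\ge1$ be an integer, and let $n\ge\max\{2r,256\}$.*

1. *Queries with fewer than $r$ substitutions cannot recover every $f$ to uniform error less than $A4^{-r}$ with probability $2/3$.*
2. *If answers may have errors of size $An^{-r/4}$, then maximizing $f$ to error less than $A4^{-r}/2$ requires $e^{\Omega(\sqrt n)}$ queries.*

*Proof.* Put $\beta=A2^{-r}$. Consider $\beta$ times a product of $r$ affine functions, each of slope $\pm1$ and of modulus at most $1$ on $[0,1]$. Its $j$-th derivative is bounded there by $\beta j!\binom rj\le Aj!$. By Lemma 4, composing it with an overlap gives a function with the required profile.

For the first claim, let $u=1-\operatorname{ov}(z,x)$ and $f(z)=\beta\prod_{i=0}^{r-1}(u-i/n)$. Both $f$ and $-f$ vanish on all permitted queries, so they cannot be distinguished. At a text in which every word is substituted, $f\ge\beta2^{-r}=A4^{-r}$. No estimate has error less than $A4^{-r}$ for both functions.

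For the second claim, choose $y$ uniformly and let $f(z)=\beta(\operatorname{ov}(z,y)-1/k)^r$. Then $f(y)\ge A4^{-r}$. Let

$$Y=\{z:|\operatorname{ov}(z,y)-1/k|>n^{-1/4}\}.$$

By Hoeffding's inequality, each text lies in $Y$ with probability at most $2e^{-2\sqrt n}$. Outside $Y$ we have $|f|\le\beta n^{-r/4}$. This is at most $An^{-r/4}$, so the oracle may answer $0$ there. It is also at most $A4^{-r}/2$, so a successful output must lie in $Y$. Lemma 5 completes the proof. ∎
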